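\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}

\title{Oversampling and Pruning Provably Improves $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, $k$-means++ seeding improves if one samples $k+\Delta$ centers and then prunes them to $k$ with a second, weighted run of $k$-means++. Makarychev, Reddy, and Shan identified this effect as the reason why $k$-means$\parallel$ outperforms $k$-means++. We prove that it occurs on \emph{every} data set of bounded doubling dimension and polynomial spread, for almost every $k$ on a logarithmic scale, when $\log n\ll\Delta\ll k$. No distributional or separation assumption is needed. In fact, pruning is asymptotically free: the $k$ surviving centers are as good as $k+(1-o(1))\Delta$ centers of $k$-means++. For high-dimensional data with i.i.d.\ coordinates, we prove an improvement for all $k$ and $\Delta$, also for $k$-means$\parallel$ itself. Finally, we show that worst-case ratios predict the opposite: oversampling and pruning raises the leading term from $2\ln k$ to at least $(4-o(1))\ln k$.
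\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers that minimize the total squared distance from $n$ given points in Euclidean space to their closest centers. It is usually attacked with the local search of \citet{lloyd}, started from a seed produced by $k$-means++ \citep{av,orss}. This seed is built one center at a time. The first center is a uniformly random data point, and each later one is drawn with probability proportional to its squared distance from the earlier ones. The worst-case expected approximation ratio of $k$-means++ is now known exactly. For $k\ge 19$ it equals $2H_{k-1}+2$, where $H_j$ is the $j$-th harmonic number \citep{reddy}.

The $k$-means$\parallel$ algorithm of \citet{bahmani} was designed to save passes over the data. It draws more than $k$ candidates in a few batches, weights each candidate by the number of points it serves, and selects $k$ of them with weighted $k$-means++. Unexpectedly, its seeds also tend to be cheaper than those of $k$-means++. \citet{mrs} asked why. They introduced \emph{Bi-Criteria $k$-means++ with Pruning}, which has the same second stage but draws its $k+\Delta$ candidates with ordinary $k$-means++. This algorithm matched $k$-means$\parallel$ in their experiments, and they concluded that the advantage comes from oversampling and pruning, and not from batching.

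We know of no theorem that supports this conclusion. Existing analyses multiply the guarantees of the two stages \citep{guha,ajm,bahmani}, so their bounds are worse than the bound for $k$-means++. Nor is it clear why the conclusion should be true. The second stage is the very algorithm we are trying to beat, run on a distorted copy of the data.

\medskip
\noindent\textbf{Our contributions.} We compare the two algorithms instance by instance. Let $\cost_t$ be the cost of the first $t$ centers of $k$-means++, and let $S$ be the set of $k$ centers left after pruning the first $k+\Delta$.

Our main result (Theorem~\ref{thm:main}) concerns an arbitrary set $\X$ of $n$ points with bounded doubling dimension and polynomial spread. For example, $\X$ may be any set of points in a fixed dimension with $O(\log n)$-bit integer coordinates. For all $k$ outside an arbitrarily small fraction of the ranges $[2^i,2^{i+1})$, and for all $\log n\ll\Delta\ll k$, we show that
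$$
\E[\cost_{k+\Delta}]\;\le\;\E[\cost(\X,S)]\;\le\;\E[\cost_{k+(1-o(1))\Delta}]\;\le\;\big(1-\Omega(\Delta/k)\big)\,\E[\cost_k],
$$
where $o(1)$ tends to zero with $\Delta/k$. Thus the extra centers can be discarded while almost all of their benefit is kept. The first inequality holds for any pruning rule, so no rule can do substantially better. When $\Delta$ is a small constant fraction of $k$, the two-stage algorithm beats $k$-means++ by a constant factor. Its first stage can be run in $O(\log k)$ expected parallel rounds for these $k$, using the Exponential Race algorithm of \citet{mrs}.

The exceptional values of $k$ can be read off the \emph{elbow curve}, the optimal cost as a function of the number of centers. We only need that this curve falls at most polynomially fast on both sides of $k$ (Theorem~\ref{thm:regular}). This holds throughout if the curve follows a power law, a behavior that \citet{shah} report for many real data sets.

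We then turn to high-dimensional data with i.i.d.\ coordinates (Theorem~\ref{thm:high}). Here we compute the expected costs to second order and show that pruning helps for all $k$ and all $\Delta\ge1$. For large $k$ it is asymptotically free even with polynomial oversampling. In this model $k$-means$\parallel$ has the same cost as the sequential two-stage algorithm, to the same order, which agrees with both experimental findings of \citet{mrs}.

Finally, we show that no comparison of worst-case ratios can explain the experiments. As $\Delta$ grows, the ratio of the two-stage algorithm is at least $(1-o(1))(4H_{k-1}+3)$, about twice that of $k$-means++ (Appendix~\ref{sec:lb}).

Our main theorem has two limitations. Its constants are small, and we do not optimize them. It also requires $\Delta/k$ to be small and the first stage to be exact $k$-means++. We treat large oversampling factors and the batched sampler of $k$-means$\parallel$ only in the high-dimensional model.

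\medskip
\noindent\textbf{Other related work.} Bi-criteria bounds compare $\cost_{k+\Delta}$ with the optimum for $k$ centers. They were proved by \citet{adk}, \citet{wei}, and \citet{mrs}, and sharpened by \citet{kn}. The first stage of $k$-means$\parallel$ was also analyzed by \citet{bachem} and \citet{roz20}. The idea of fixing the data and excluding some values of $k$ appears in \citet{roz26}, who proved that $k$-means++ is a constant-factor approximation with constant probability when $k$ is random. Other modifications of $k$-means++, such as local search \citep{ls} and larger sampling exponents \citep{bns}, are analyzed by comparison with the optimum. Such comparisons lose constant factors larger than the effect studied here.

We borrow several tools. Our local radius is a version of the one in \citet{mp} and \citet{badoiu}. Exponentially growing rings come from coreset constructions \citep{hm,chen}, and Lemma~\ref{lem:warm} is the argument of \citet{adk}. Section~\ref{sec:high} relies on \emph{hubness}, the tendency of central points in high dimension to have large Voronoi cells \citep{nrt,rni}.

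\section{Preliminaries}

A data set $\X$ is a multiset of $n\ge2$ points in a Euclidean space. For $Y\subseteq\X$ and a set of centers $C$, let $\cost(Y,C)=\sum_{x\in Y}\dist(x,C)^2$. Let $\opt_j(Y)$ be the minimum of this cost over all sets of $j$ centers in the space, and write $\opt_j=\opt_j(\X)$. The ball $B(x,\rho)$ consists of the points of $\X$ at distance at most $\rho$ from $x$. We write $\log$ for $\log_2$.

The \emph{spread} of a set of distinct points is the ratio of its largest to its smallest pairwise distance. We say that $\X$ has \emph{doubling dimension} at most $d$ if every $Y\subseteq\X$ can be split into at most $2^d$ parts of diameter at most $\diam(Y)/2$. Then, for $R'\le R$, a subset of diameter at most $R$ can be split into at most $(2R/R')^d$ parts of diameter at most $R'$. Subsets of $\mathbb{R}^p$ have doubling dimension $O(p)$.

\medskip
\noindent\textbf{$k$-means++ seeding:} The set $C_1$ consists of a uniformly random point of $\X$. We obtain $C_{t+1}$ by adding a point $x$ with probability $\dist(x,C_t)^2/\cost_t$, where $\cost_t=\cost(\X,C_t)$.

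\begin{algorithm}[h]
\caption{Bi-Criteria $k$-means++ with Pruning \citep{mrs}}
\label{alg}
\begin{algorithmic}[1]
\STATE Run $k$-means++ on $\X$ to get $m=k+\Delta$ candidates $C_m$.
\STATE For each $x\in\X$, let $q(x)$ be a closest candidate, with ties broken by any fixed rule.
\STATE Run $k$-means++ on the multiset $\W=\{q(x):x\in\X\}$ to get $k$ centers $S$.
\STATE \textbf{Return} $S$.
\end{algorithmic}
\end{algorithm}

We use two results of \citet[Lemma 4.1 and Theorem 5.1]{mrs}. Both hold for multisets. A sharper form of the second is proved by \citet{kn}.

\begin{lemma}\label{lem:five}
Let $C$ be a set of centers and let $P\subseteq\X$ have positive cost. If $c$ is drawn from $P$ with probability proportional to $\dist(c,C)^2$, then $\E[\cost(P,C\cup\{c\})]\le5\,\opt_1(P)$. In particular, the new cost is at most $10\,\opt_1(P)$ with probability at least $1/2$.
\end{lemma}

\begin{theorem}\label{thm:bi}
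For every data set and $1\le\Delta\le2j$, we have
$\E[\cost_{j+\Delta}]\le5\big(2+\frac1{2e}+\ln\frac{2j}{\Delta}\big)\opt_j$.
\end{theorem}

\section{General framework}

\begin{theorem}\label{thm:main}
For all $d,b\ge1$ and $\delta>0$, there are $K,c_0,\gamma>0$ with the following property. For every set $\X$ of $n$ distinct points with doubling dimension at most $d$ and spread at most $n^b$, there is a set of at most $\delta\log n$ exceptional integers. Let $k\le n$ be such that $\lfloor\log k\rfloor$ is not exceptional, and let $K\log n\le\Delta\le k/K$. Put $\eps=\Delta/k$ and $\Delta'=\lfloor(1-\eps^\gamma)\Delta\rfloor$. Then Algorithm~\ref{alg} satisfies
\begin{gather}
\E[\cost(\X,S)]\le\E[\cost_{k+\Delta'}]\le(1-c_0\eps)\,\E[\cost_k],\label{eq:mean}\\
\Pr\big[\cost(\X,S)\le(1-c_0\eps)\,\cost_k\big]\ge1-\eps^\gamma.\label{eq:prob}
\end{gather}
\end{theorem}

In \eqref{eq:prob}, $\cost_k$ refers to the first $k$ candidates of the same run. We derive the theorem from a statement about a single $k$. For $a\ge1$, call $\X$ \emph{$a$-regular at $k$} if $\opt_k>0$ and
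\begin{align}
\opt_j&\le(2k/j)^a\,\opt_k&&\text{for }1\le j\le k,\label{eq:left}\\
\opt_j&\ge(2j/k)^{-a}\,\opt_k&&\text{for }k\le j\le k^{1+1/a}.\label{eq:right}
\end{align}

\begin{theorem}\label{thm:regular}
For all $a,d\ge1$, there are $K,c_0,\gamma>0$ such that \eqref{eq:mean} and \eqref{eq:prob} hold whenever $\X$ has doubling dimension at most $d$, $\X$ is $a$-regular at $k$, and $K\log n\le\Delta\le k/K$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=\max\{1,(16b+18)/\delta\}$. We may assume that $\delta\log n\ge8$, since for bounded $n$ and large $K$ there is no admissible $\Delta$. Put $I=\lfloor\log(n/2)\rfloor$ and $f(i)=\log\opt_{2^i}$ for $0\le i\le I$. With $2^I$ centers, some two points share a center, so $\opt_{2^I}$ is at least half the smallest squared distance. Also $\opt_1\le n\,\diam(\X)^2$. Hence $f(0)-f(I)\le(2b+2)\log n$.

Call an interval $[u,v]\subseteq[0,I]$ with integer endpoints \emph{steep} if $f(u)-f(v)>\frac a2(v-u)$. Declare $i\in[0,\log n]$ exceptional if $[i,i+1]$ lies in a steep interval, or if $(i+1)(1+1/a)>\log n-2$. Take a minimal family of steep intervals whose union contains all steep intervals. It covers each unit interval at most twice, and $f$ is non-increasing. So its total length is at most $\frac4a(f(0)-f(I))$. The second condition holds for at most $\frac1a\log n+4$ values of $i$. In total, at most $\frac{8b+9}a\log n+4\le\delta\log n$ integers are exceptional.

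Suppose that $i=\lfloor\log k\rfloor$ is not exceptional, so that $k^{1+1/a}\le n/4$. For $j\le k$, the interval $[\lfloor\log j\rfloor,i+1]$ is not steep and has length at most $\log(4k/j)$. Thus $\opt_j/\opt_k\le(4k/j)^{a/2}\le(2k/j)^a$. For $k\le j\le k^{1+1/a}$, the interval $[i,\lfloor\log j\rfloor+1]$ gives \eqref{eq:right} in the same way. So Theorem~\ref{thm:regular} applies.
\end{proof}

\subsection{Proof overview of Theorem~\ref{thm:regular}}

We measure costs in the unit
$$\sigma=\opt_k/k.$$
Each extra candidate lowers the expected cost by $\Omega(\sigma)$. We show that each pruned candidate raises it by only $o(\sigma)$ on average.

The reason is that $k$-means++ is forced to waste centers. By \eqref{eq:right}, a polynomial fraction of the cost survives even when we refine the clusters by a small factor $h$. This cost attracts samples. As a result, a $\mathrm{poly}(h)$ fraction of the candidates have a \emph{twin}, another candidate at $O(h)$ times the local cluster radius. If $h$ is a small power of $\eps$, there are enough twins to delete $2\Delta$ candidates at a cost of roughly $h^2\Delta\sigma$ on $\W$.

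Now view the pruning stage as a \emph{bi-criteria} algorithm. It picks $k$ centers and competes with this solution of size $k-\Delta$. By Theorem~\ref{thm:bi}, it loses only a factor of $O(\log(1/\eps))$, which $h^2$ absorbs. The earlier bound $O(1/\eps)$ of \citet{wei} would not suffice.

The difficulty is that the data need not be homogeneous. Twins are rare, so they could be exactly the candidates whose cells are heavy or expensive. We rule this out by showing that \emph{no} set of $O(\Delta)$ cells is much larger than average. This is where we use \eqref{eq:left}.

\subsection{Conventions and the local radius}

In Sections~\ref{sec:geo}--\ref{sec:prune} we assume the hypotheses of Theorem~\ref{thm:regular}. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $a$ and $d$, but not on $K$. By taking $K$ large, we may assume that $\eps$ is sufficiently small and that $k$ and $\Delta/\log n$ are sufficiently large. In particular $m\le2k\le k^{1+1/a}$, so
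\begin{equation}\label{eq:lower}
\cost_t\ge\opt_{2k}\ge4^{-a}k\sigma\qquad\text{for all }t\le m.
\end{equation}

For $s>0$ and $x\in\X$, define the \emph{local radius}
$$r_s(x)=\min\{\rho>0:\rho^2|B(x,\rho)|\ge s\},\qquad r(x)=r_\sigma(x).$$
The function $r_s$ is $1$-Lipschitz, because $B(x,\rho)\subseteq B(y,\rho+\|x-y\|)$. Call $Q\subseteq\X$ \emph{$(h,s)$-small} if $\diam(Q)\le h\,r_s(x)$ for all $x\in Q$. If $Q$ is $(\frac12,\sigma)$-small and $x\in Q$, then $Q\subseteq B(x,r(x)/2)$, and so $|Q|\,r(x)^2<4\sigma$. Hence
\begin{equation}\label{eq:small}
\sum_{x\in Q}r(x)^2\le4\sigma\qquad\text{for every $(\tfrac12,\sigma)$-small set }Q.
\end{equation}

\section{Geometry of regular data sets}\label{sec:geo}

Both lemmas of this section are deterministic. A standard ring decomposition would prove the first with an extra factor of $\log n$. We avoid this factor by using optimal solutions of all smaller sizes together.

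\begin{lemma}\label{lem:partition}
Let $j$ be an integer with $\log n\le j\le k$, and let $s=(k/j)^{a+1}\sigma$. For every $h\in(0,1]$, the data set can be partitioned into $O(jh^{-d})$ sets that are $(h,s)$-small.
\end{lemma}

\begin{proof}
Let $I=\lceil\log j\rceil$. For $0\le i\le I$, let $O_i$ be an optimal set of $\lceil j/2^i\rceil\le2j/2^i$ centers, and let $D_i(x)=\dist(x,O_i)$. Since $js=(k/j)^a\opt_k$, condition \eqref{eq:left} gives $\sum_xD_i(x)^2\le2^{a(i+1)}js$. Define
$$g(x)=\sqrt{js/n}+\sum_{i=0}^I2^{-ai}D_i(x).$$
This function is $2$-Lipschitz, and $\sum_xg(x)^2=O(js)$ by Minkowski's inequality.

\medskip
\noindent\textbf{Step 1:} We partition $\X$ into $O(j)$ parts so that the part containing $x$ has diameter at most $20g(x)$. Given $x$, let $i$ be the first index below $I$ with $D_{i+1}(x)>(1+2^{-i})D_i(x)$, and let $i=I$ if there is none. Let $c$ be a point of $O_i$ closest to $x$. Then
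$$\|x-c\|=D_i(x)\le D_0(x)\prod_{l\ge0}(1+2^{-l})\le5g(x).$$
We attach a base radius $\rho_0$ to the pair $(i,c)$ and assign $x$ to the smallest of the balls $B(c,2^l\rho_0)$, $l=0,1,\dots$, that contains it.

If $i<I$, put $R=D_{i+1}(c)$ and $\rho_0=2^{-a(i+1)-1}R$. By the triangle inequality,
$$2^{-i}D_i(x)<D_{i+1}(x)-D_i(x)\le R\le2D_{i+1}(x).$$
The upper bound on $R$ gives $\rho_0\le g(x)$. The lower bound gives $\|x-c\|<2^iR$, so only $O(i+1)$ balls are used for the pair $(i,c)$.

If $i=I$, put $\rho_0=\sqrt{js/n}\le g(x)$. Here $|O_I|=1$ and $\|x-c\|^2\le2^{a(I+1)}n\rho_0^2$. Since $j<n$, only $O(\log n)$ balls are used.

In both cases, $x$ is assigned to a ball of radius at most $\max\{\rho_0,2\|x-c\|\}\le10g(x)$. The number of balls is $\sum_iO(j2^{-i}(i+1))+O(\log n)=O(j)$.

\medskip
\noindent\textbf{Step 2:} Restricted to the points with $g(x)\le8r_s(x)$, these parts are $(160,s)$-small. We partition the remaining points afresh. For $\rho\in2^{\mathbb Z}$, let
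$$\X_\rho=\{x:g(x)>8r_s(x),\ \rho/2<r_s(x)\le\rho\},$$
and let $N_\rho\subseteq\X_\rho$ be a maximal set with pairwise distances greater than $2\rho$. Then $\X_\rho$ splits into $|N_\rho|$ parts of diameter at most $4\rho$, and these are $(8,s)$-small. The balls $B(z,\rho)$ with $z\in N_\rho$ are disjoint, and each has at least $s/\rho^2$ points. Each point $y$ in such a ball has $g(y)\ge g(z)-2\rho>2\rho$. Therefore,
$$\sum_\rho|N_\rho|\le\sum_{y\in\X}\ \sum_{\rho<g(y)/2}\frac{\rho^2}s\le\frac1s\sum_{y\in\X}g(y)^2=O(j).$$
We now have $O(j)$ parts that are $(160,s)$-small. By the doubling property, each splits into at most $(320/h)^d$ sets that are $(h,s)$-small.
\end{proof}

Taking $j=k$ and $h=1/2$, and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:total}
\sum_{x\in\X}r(x)^2=O(k\sigma).
\end{equation}
Next, we show that this sum cannot concentrate near a few points.

\begin{lemma}\label{lem:near}
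For every $T\subseteq\X$ with $|T|\le4\Delta$ and every $\lambda\in[1,1/\eps]$,
$$\sum_{x:\ \dist(x,T)\le\lambda r(x)}r(x)^2=O\big(\lambda^d\log(1/\eps)\,\Delta\sigma\big).$$
\end{lemma}

\begin{proof}
Let $\theta=\eps^{(a+1)/2}$ and $s=\sigma/\theta^2$. For each $x$ in the sum, fix $c\in T$ with $\|x-c\|\le\lambda r(x)$.

\medskip
\noindent\textbf{Case 1:} $r(c)\le\theta r(x)$. The ball $B(x,2\lambda r(x))$ contains $B(c,r(c))$, which has at least $\sigma/r(c)^2\ge s/r(x)^2$ points. Hence $r_s(x)\le2\lambda r(x)$. Apply Lemma~\ref{lem:partition} with $j=\Delta$ and $h=1/(4\lambda)$. In each of the $O(\lambda^d\Delta)$ parts, the points of this case form a $(\frac12,\sigma)$-small set.

\medskip
\noindent\textbf{Case 2:} $r(c)>\theta r(x)$. Since $r$ is $1$-Lipschitz, we have $r(c)/(2\lambda)\le r(x)<r(c)/\theta$. Group these points by $c$ and by the power of two $\rho$ with $\rho\le r(x)<2\rho$. There are $O(\Delta\log(1/\eps))$ groups. Each has diameter at most $4\lambda\rho$, so it splits into $O(\lambda^d)$ sets of diameter at most $\rho/2$. These sets are $(\frac12,\sigma)$-small.

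\medskip
Summing \eqref{eq:small} over the sets from both cases proves the lemma.
\end{proof}

\section{Analysis of the oversampling stage}

\subsection{Gain from the extra centers}

Let $k_0=\lfloor k/2\rfloor$ and $A=20\cdot80^a$. Let $\calE$ be the event that $\cost_{k_0}\le Ak\sigma$. Note that the number $m-k_0$ of later steps lies between $k/2$ and $k$.

\begin{lemma}\label{lem:warm}
$\Pr[\calE]\ge1-e^{-\Omega(k)}$.
\end{lemma}

\begin{proof}
Fix an optimal clustering with $j=\lfloor k/20\rfloor\ge k/40$ clusters. Call a cluster $P$ \emph{settled} once its cost is at most $10\,\opt_1(P)$. While $\cost_t>20\,\opt_j$, unsettled clusters carry at least half of the cost. By Lemma~\ref{lem:five}, the next center then settles a new cluster with probability at least $1/4$. There are $k_0-1\ge8j$ steps, and at most $j$ of them can settle a new cluster. So
$$\Pr[\cost_{k_0}>20\,\opt_j]\le\Pr[\mathrm{Bin}(8j,1/4)\le j]\le e^{-j/4}.$$
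Finally, $20\,\opt_j\le Ak\sigma$ by \eqref{eq:left}.
\end{proof}

\begin{lemma}\label{lem:gain}
There is $c_1=\Omega(1)$ such that $\Pr[\cost_t-\cost_{t+1}\ge c_1\sigma\mid C_t]\ge1/4$ for all $t<m$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:partition} with $j=k$ and a small constant $h_0$ in place of $h$. This gives $J=O(k)$ parts $Q$. By \eqref{eq:total} and \eqref{eq:lower}, we can choose $h_0$ so that
$$\sum_Q\opt_1(Q)\le\sum_Q|Q|\,\diam(Q)^2\le h_0^2\sum_xr(x)^2\le\frac{4^{-a}k\sigma}{80}\le\frac{\cost_t}{80}.$$
Parts of cost below $20\,\opt_1(Q)$ carry at most a quarter of $\cost_t$, and so do parts of cost below $\cost_t/(4J)$. With probability at least $1/2$, the next center falls in a part of neither kind. By Lemma~\ref{lem:five}, it then removes at least half the cost of that part with probability at least $1/2$. In this case the gain is at least $\cost_t/(8J)=\Omega(\sigma)$.
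\end{proof}

\subsection{Bound on the cost of a few cells}

From now on, let $D(x)=\dist(x,C_m)$ and $\lambda=\ln(1/\eps)$. Define
$$Y=\max_{T\subseteq C_m,\ |T|\le4\Delta}\ \sum_{x:\ q(x)\in T}\big(D(x)+r(x)\big)^2.$$

\begin{lemma}\label{lem:cells}
$\E[Y\one_\calE]=O(\lambda^{d+3}\Delta\sigma)$.
\end{lemma}

\begin{proof}
Fix $x$ and $u\ge2$, and condition on a set $C_{k_0}$ for which $\calE$ holds. As long as $\dist(x,C_t)>u\,r(x)$, the ball $B(x,r(x))$ has cost at least $(u-1)^2\sigma\ge u^2\sigma/4$. So each later step picks a center in this ball with probability at least $u^2/(4Ak)$. There are at least $k/2$ such steps, and hence
$$\Pr[D(x)>u\,r(x)\mid\calE]\le e^{-u^2/(8A)}.$$
Let $Z=\sum_xD(x)^2\,\one\{D(x)>\lambda r(x)\}$. Integrating the tail bound and using \eqref{eq:total}, we get
$$\E[Z\one_\calE]\le(\lambda^2+8A)e^{-\lambda^2/(8A)}\sum_xr(x)^2\le\eps\sum_xr(x)^2=O(\Delta\sigma).$$
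Now consider any $T$ and any $x$ with $q(x)\in T$. If $D(x)>\lambda r(x)$, then $(D(x)+r(x))^2\le4D(x)^2$. Otherwise, $\dist(x,T)\le\lambda r(x)$ and $(D(x)+r(x))^2\le4\lambda^2r(x)^2$. By Lemma~\ref{lem:near}, $Y\le4Z+O(\lambda^{d+3}\Delta\sigma)$.
\end{proof}

\subsection{Many candidates have twins}

Set
$$\gamma=\frac1{6d(3a+2)},\qquad h=\eps^{3\gamma},\qquad\text{so that}\qquad h^{d(3a+2)}=\sqrt\eps.$$
We may assume that $h\le1/6$. Two distinct candidates $c,c'$ are \emph{twins} if $\|c-c'\|\le10h\min\{r(c),r(c')\}$. Let $\calG$ be the event that $\calE$ holds and more than $4\Delta$ candidates have a twin.

\begin{lemma}\label{lem:twins}
$\Pr[\calG]\ge1-e^{-\Omega(\Delta)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:partition}, we can partition $\X$ into at most $J$ sets $Q$ that are $(h,\sigma)$-small, where $k\le J=O(kh^{-d})$. Since $h^{-d}=\eps^{-1/(6a+4)}$ and $\eps\ge1/k$, we have $J\le k\eps^{-1/a}\le k^{1+1/a}$. Let $u_Q=\opt_1(Q)/\sigma$. Then
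\begin{equation}\label{eq:u}
u_Q\le\frac{h^2}\sigma\sum_{x\in Q}r(x)^2,
\end{equation}
so $u_Q\le1$ by \eqref{eq:small}, and $\sum_Qu_Q\le k$ by \eqref{eq:total}. On the other hand, \eqref{eq:right} gives $\sum_Qu_Q\ge\opt_J/\sigma=\Omega(h^{ad}k)$. By H\"older's inequality,
\begin{equation}\label{eq:cubes}
\sum_Qu_Q^3\ge J^{-2}\Big(\sum_Qu_Q\Big)^3=\Omega(h^{d(3a+2)}k)=\Omega(\sqrt\eps\,k).
\end{equation}

Call $Q$ \emph{full} at step $t$ if two centers of $C_t$ lie within distance $2\,\diam(Q)$ of $Q$. A part that is not full has cost at least $\opt_1(Q)$. Indeed, if no center is within distance $\diam(Q)$ of $Q$, then its cost is at least $|Q|\,\diam(Q)^2$. Otherwise, such a center is within $2\,\diam(Q)$ of every point of $Q$, and all other centers are farther away. So a single center serves all of $Q$.

Condition on a set $C_{k_0}$ for which $\calE$ holds. At each later step, a part $Q$ that is not full receives the new center with probability at least $p_Q=u_Q/(Ak)$. Moreover, $\sum_Qp_Q\le1$. We can therefore generate these steps as follows. For each step, independently draw a label that equals $Q$ with probability $p_Q$ and is blank otherwise. If the label is a part that is not full, draw the center from that part in proportion to cost. In all other cases, draw it from the remainder of the $k$-means++ distribution. In this coupling, every part whose label appears at least twice is full at step $m$.

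Let $F$ be the sum of $u_Q$ over the parts whose label appears at least twice. There are between $k/2$ and $k$ labels, and $p_Q\le1/k$. So $Q$ appears at least twice with probability $\Omega(u_Q^2)$, and $\E[F]=\Omega(\sqrt\eps\,k)$ by \eqref{eq:cubes}. Changing one label changes $F$ by at most $1$. By McDiarmid's inequality, with probability $1-e^{-\Omega(\eps k)}$ we have $F\ge\E[F]/2$, and then
\begin{equation}\label{eq:full}
\sum_{Q\text{ full at step }m}u_Q=\Omega(\sqrt\eps\,k).
\end{equation}

Let $T$ be the set of candidates that have a twin. Suppose that $c$ and $c'$ make $Q$ full, and let $x\in Q$. Both centers are within $3h\,r(x)\le r(x)/2$ of $x$, so $r(c),r(c')\ge r(x)/2$. Also $\|c-c'\|\le5h\,r(x)$. Thus $c$ and $c'$ are twins, and $\dist(x,T)\le r(x)$. If $|T|\le4\Delta$, then \eqref{eq:u} and Lemma~\ref{lem:near} (with $1$ in place of $\lambda$) bound the sum in \eqref{eq:full} by $O(\eps\log(1/\eps)\,k)$. For small $\eps$, this contradicts \eqref{eq:full}. Together with Lemma~\ref{lem:warm}, this proves the lemma.
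\end{proof}

\section{Analysis of the pruning stage}\label{sec:prune}

First we note that events of probability $e^{-\Omega(\Delta)}$ are negligible. By \eqref{eq:left}, any nonempty set of centers in $\X$ has cost at most $n\,\diam(\X)^2\le2n\,\opt_1\le n^{O(1)}\sigma$. Since $\Delta\ge K\log n$, such an event contributes at most $\sigma/n$ to any expected cost. In particular, $\E[\cost_k]=O(k\sigma)$.

Let $L=\cost(\X,S)-\cost_m\ge0$ be the loss caused by pruning.

\begin{lemma}\label{lem:loss}
$\E[L]\le\eps^{2\gamma}\Delta\sigma$.
\end{lemma}

\begin{proof}
Condition on a run of the first stage for which $\calG$ holds. Join twins by edges, take a spanning forest of the non-isolated vertices, and color it properly with two colors. The larger color class has more than $2\Delta$ vertices. Let $T$ consist of $2\Delta$ of them. Every $c\in T$ has a twin outside $T$, and $|C_m\setminus T|=k-\Delta$. Since $r(q(x))\le r(x)+D(x)$, we have
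$$\opt_{k-\Delta}(\W)\le\cost(\W,C_m\setminus T)\le100h^2\sum_{x:\ q(x)\in T}r(q(x))^2\le100h^2Y.$$
The pruning stage runs $k$-means++ on $\W$ with $(k-\Delta)+\Delta$ centers. By Theorem~\ref{thm:bi}, the conditional expectation of $\cost(\W,S)$ is $O(\lambda h^2Y)$.

It remains to pass from $\W$ to $\X$. Only points with $q(x)\notin S$ contribute to $L$, and for them $\dist(x,S)\le D(x)+\dist(q(x),S)$. These points lie in $\Delta$ cells, so their values $D(x)^2$ add up to at most $Y$. By the Cauchy--Schwarz inequality,
$$L\le\cost(\W,S)+2\sqrt{Y\cdot\cost(\W,S)}.$$
The quantity $Y$ is determined by the first stage. So, by Jensen's inequality, the conditional expectation of $L$ is $O(\lambda hY)$. Lemmas~\ref{lem:cells} and~\ref{lem:twins} now give
$$\E[L]\le O(\lambda^{d+4}h\,\Delta\sigma)+\sigma/n.$$
Since $h=\eps^{3\gamma}\ge1/n$ and $\lambda=\ln(1/\eps)$, this is at most $\eps^{2\gamma}\Delta\sigma$ for small $\eps$.
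\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
By Lemma~\ref{lem:gain}, each step of the first stage lowers the expected cost by at least $c_1\sigma/4$. Since $\Delta-\Delta'\ge\eps^\gamma\Delta$, Lemma~\ref{lem:loss} gives
$$\E[\cost(\X,S)]=\E[\cost_m]+\E[L]\le\E[\cost_{k+\Delta'}]-\tfrac14c_1\eps^\gamma\Delta\sigma+\eps^{2\gamma}\Delta\sigma\le\E[\cost_{k+\Delta'}].$$
Since $\Delta'\ge\Delta/2$, we also have $\E[\cost_k]-\E[\cost_{k+\Delta'}]\ge c_1\Delta\sigma/8=\Omega(\eps)\,\E[\cost_k]$. This proves \eqref{eq:mean}.

By Lemma~\ref{lem:gain} and the Chernoff bound, $\cost_k-\cost_m\ge c_1\Delta\sigma/8$ with probability $1-e^{-\Omega(\Delta)}$. By Markov's inequality, $L\le c_1\Delta\sigma/16$ with probability $1-O(\eps^{2\gamma})$. If both inequalities and $\calE$ hold, then
$$\cost(\X,S)\le\cost_k-\frac{c_1\Delta\sigma}{16}\le\Big(1-\frac{c_1\eps}{16A}\Big)\cost_k.$$
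As $e^{-\Omega(\Delta)}\le1/n\le\eps$, the total failure probability is at most $\eps^\gamma$. This proves \eqref{eq:prob}.
\end{proof}

\section{Pruning and $k$-means$\parallel$ in high dimension}\label{sec:high}

In high dimension there need not be any twins, and pruning helps for a different reason. Candidates near the mean receive more weight, and they are also better centers.

Let $\xi$ be a bounded random variable with mean $0$, variance $1$, and $\kappa=\mathrm{Var}(\xi^2)>0$. Let $\X$ consist of $n$ points in $\mathbb{R}^p$ whose coordinates are independent copies of $\xi$. In this section, expectations include the choice of $\X$. Recall that $k$-means$\parallel$ starts from one uniformly random candidate. In each of $T$ rounds, it adds every point $x$ to the candidate set $C$ independently with probability $\min\{1,\ell\,\dist(x,C)^2/\cost(\X,C)\}$. It then prunes as in Algorithm~\ref{alg}.

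We express the cost through the following experiment. For $i=1,\dots,m$, let $b_i\sim N(0,\kappa)$ and $z_i\sim N(0,4)$ be independent, and let $y_i=b_i+z_i$. Let $i^*$ be the index of the largest $y_i$, and let $\pi_i=\Pr[i^*=i\mid b]$. Given $b$, and independently of $z$, sample a set $J$ of $k$ indices one at a time without replacement, with weights $\pi_i$. Define $G_{k,m}=\E[\max_{i\in J}y_i]$.

\begin{theorem}\label{thm:high}
I. Fix $1\le k\le m$, and let $p\to\infty$ with $p\le n\le e^{o(p)}$. Then Algorithm~\ref{alg} satisfies
$$\E[\cost(\X,S)]=2np-(G_{k,m}+o(1))\,n\sqrt p.$$
The case $m=k$ is $k$-means++. The same formula holds for $k$-means$\parallel$ with any fixed $\ell$ and $T$, conditioned on its first stage returning $m$ candidates.

II. For all $m>k$, we have $G_{k,m}>G_{k,k}$.

III. For every $\eta>0$ there is $\eta'>0$ such that $G_{m,m}-G_{k,m}=O(m^{-\eta'})$ whenever $m^{4/(4+\kappa)+\eta}\le k\le m$. The constants depend only on $\kappa$ and $\eta$.
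\end{theorem}

For $m=\beta k$ with a fixed $\beta>1$, the classical expansion of Gaussian maxima gives $G_{m,m}-G_{k,k}=\Theta(1/\sqrt{\log k})$. So Part III says that pruning keeps a $1-o(1)$ fraction of the gain from oversampling as $k\to\infty$.

\begin{proof}[Proof of Part I]
By Hoeffding's inequality and a union bound, with probability $1-o(1/p)$ all squared pairwise distances are $(2+o(1))p$. Consider an \emph{ideal} run, which picks $m$ candidates uniformly and then samples $k$ of them without replacement, in proportion to their multiplicities in $\W$. On the above event, every outcome $(C_m,S)$ of Algorithm~\ref{alg} has $1+o(1)$ times its ideal probability. The same is true for $k$-means$\parallel$ after conditioning. Indeed, given the first candidate, any sequence of $T$ batches with $m-1$ new points in total has probability $(1+o(1))(\ell/n)^{m-1}e^{-\ell T}$.

Write $\|x-c\|^2=\|x\|^2+p-\sqrt p\;y(x,c)$, and define
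$$y(x,c)=\frac{p-\|c\|^2}{\sqrt p}+\frac{2\langle x,c\rangle}{\sqrt p},\qquad V(S)=\frac1n\sum_{x\in\X}\max_{c\in S}y(x,c).$$
Then $\cost(\X,S)=2np-n\sqrt p\,(V(S)-U)$, where $U=\sum_x(\|x\|^2-p)/(n\sqrt p)$ has $\E|U|=o(1)$. Both $|U|$ and $|y(x,c)|$ are always $O(\sqrt p)$. So events of probability $o(1/p)$ are negligible, and so are the $m$ terms of $V(S)$ with $x\in C_m$. In the ideal run, the candidates $c_1,\dots,c_m$ and the other points are independent, and $\E[y(x,c_i)^2]=\kappa+4$ for $x\notin C_m$. Hence $\E[V(S)^2]=O(1)$, and the factor $1+o(1)$ is negligible too. It suffices to show that $\E[V(S)]\to G_{k,m}$ in the ideal run.

By the central limit theorem, the vector $((p-\|c_i\|^2)/\sqrt p)_i$ converges in distribution to $b$. The matrix $(\langle c_i,c_j\rangle/p)_{ij}$ tends to the identity in probability. So, conditionally on the candidates, the law of $(2\langle x,c_i\rangle/\sqrt p)_i$ tends to that of $z$, by Lindeberg's theorem. Now apply the law of large numbers to the remaining $n-m$ points. The multiplicities divided by $n$, and the values $V(\{c_i:i\in J'\})$ for all index sets $J'$ of size $k$, converge jointly in distribution to $\pi_i$ and $\E[\max_{i\in J'}y_i\mid b]$. The sampling probabilities are continuous in the weights, because all $\pi_i$ are positive. The bound on the second moment then gives $\E[V(S)]\to G_{k,m}$.
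\end{proof}

\begin{proof}[Proof of Part II]
Let $E_1,\dots,E_m$ be standard exponential variables, independent of each other and of $b$ and $z$. We can take $J$ to be the indices of the $k$ smallest values $E_i/\pi_i$ \citep{es}. Let $J_0$ be the indices of the $k$ smallest values $E_i$, so that $\E[\max_{i\in J_0}y_i]=G_{k,k}$.

If $i\in J\setminus J_0$ and $j\in J_0\setminus J$, then $E_i>E_j$ and $E_i/\pi_i<E_j/\pi_j$. Thus $\pi_i>\pi_j$. The weight $\pi_i$ increases with $b_i$ and decreases with $b_j$, so symmetry gives $b_i>b_j$. Therefore, passing from $J_0$ to $J$ only replaces values of $b$ by strictly larger ones. The $z_i$ are i.i.d.\ with full support and are independent of $(b,J,J_0)$. So the conditional expected maximum strictly increases whenever $J\ne J_0$. This event has positive probability, because the weights are almost surely distinct.
\end{proof}

\begin{proof}[Proof of Part III]
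Let $v=\kappa+4$ and $u=\sqrt{2v\ln m}$, and fix a small $\theta>0$. Call $i$ a \emph{hub} if $b_i\ge(1-2\theta)\kappa u/v$. By the Gaussian tail bound, the expected number of hubs is at most $m^{1-(1-2\theta)^2\kappa/v}\le m^{4/v+\eta/2}$.

Write $b_i=(\kappa/v)y_i+\zeta_i$, where the variables $\zeta_i\sim N(0,4\kappa/v)$ are independent of $y$. If $i^*$ is not a hub, then $y_{i^*}<(1-\theta)u$ or $\zeta_{i^*}<-\theta\kappa u/v$. For large $m$, these events have probabilities at most $\exp(-m^\theta)$ and $m^{-\theta^2\kappa/4}$.

Given $b$, index $i$ is missed by $J$ with probability at most $(1-\pi_i)^k$. Since $\pi_i(1-\pi_i)^k\le1/k$,
$$\Pr[i^*\notin J]\le\E\Big[\sum_i\pi_i(1-\pi_i)^k\Big]\le\Pr[i^*\text{ is not a hub}]+\frac{m^{4/v+\eta/2}}k.$$
This is polynomially small in $m$. By the Cauchy--Schwarz inequality,
$$G_{m,m}-G_{k,m}\le\E\big[(\max_iy_i-\min_iy_i)\,\one\{i^*\notin J\}\big]=O\big(\sqrt{\ln m\cdot\Pr[i^*\notin J]}\big),$$
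which finishes the proof.
\end{proof}

\appendix
\section{Lower bounds}\label{sec:lb}

\subsection{Limits of Theorem~\ref{thm:main}}

The bound on the dimension cannot be dropped. On a regular simplex, all sets of $k$ data points have the same cost.

Exceptional values of $k$ occur even on the line. Take the $n/2$ pairs $\{in^2,in^2+1\}$, and let $k=3n/4$. Every set of $k$ data points has cost at least $n/4$, with equality if it meets all pairs. While some pair has no center, a step of $k$-means++ returns to a covered pair with probability $O(n^{-3})$. A pair is missed only if this happens more than $n/4$ times. Hence $\E[\cost_k]=n/4+o(1)$, and no pruning rule improves on this by a constant factor.

\subsection{Lower bound on the worst-case ratio}

\begin{theorem}
For every $\eta>0$ there is $\Delta_0$ such that, for all $k\ge1$ and $\Delta\ge\Delta_0$, some data set satisfies
$$\E[\cost(\X,S)]\ge(1-\eta)(4H_{k-1}+3)\,\opt_k>0.$$
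\end{theorem}

As in the lower bounds of \citet{br}, \citet{mrs}, and \citet{reddy}, we use one heavy cluster and $k-1$ light points. The new feature is a heavy cluster whose variance nearly doubles when its points move to their closest candidates.

\begin{proof}
Let $e,f_1,\dots,f_{2N},g_1,\dots,g_{k-1}$ be orthonormal vectors, and let $\delta>0$ be a small rational. The heavy cluster consists of
\begin{itemize}
\item the \emph{bulk} points $e+f_i$ for $i\le N$ and $-e+f_i$ for $i>N$, and
\item $\delta N$ copies of each of the two \emph{poles} $\pm(2-\delta)e$.
\end{itemize}
The light points are $Ng_1,\dots,Ng_{k-1}$. We fix $k$ and $\Delta$, and let $N\to\infty$. Serving the heavy cluster from the origin shows that $\opt_k\le4N(1+2\delta)$.

With probability $1-o(1)$, the first candidate is in the heavy cluster and the next $k-1$ are the light points. After that the total cost is at most $64N$, while a pole that has not been chosen has cost at least $\delta N$. So both poles become candidates with probability at least $1-2(1-\delta/64)^\Delta$, which is at least $1-\delta$ for $\Delta\ge\Delta_0(\delta)$. Assume that all of this happens.

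A bulk point is at squared distance $1+(1-\delta)^2<2$ from its pole, and at squared distance at least $2$ from every other bulk point. Thus each pole has multiplicity at least $N-m$ in $\W$, and the other candidates have multiplicity $1$. With probability $1-o(1)$, the pruning stage starts with a pole. The heavy part of $\W$ then has cost $v$, where $(N-m)(4-2\delta)^2\le v\le64N$, and each light point has cost $N^2+O(1)$. Selecting a light point changes none of the other costs. So the probability that some light point is missed is
$$1-\prod_{j=1}^{k-1}\Big(1+\frac v{j(N^2+O(1))}\Big)^{-1}=(1+o(1))\frac{vH_{k-1}}{N^2}.$$
A missed light point costs at least $N^2$. If none is missed, a single pole serves the whole bulk, at cost $2N(2+(2-\delta)^2)$. Hence, for large $N$,
$$\E[\cost(\X,S)]\ge(1-O(\delta))(16H_{k-1}+12)N,$$
with an absolute constant in $O(\delta)$. Dividing by $4N(1+2\delta)$ and taking $\delta$ small completes the proof.
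\end{proof}

\end{document}
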